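# When is tempering an optimal sampler? Oracle lower bounds under isoperimetry along the path

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tempering is entropic mirror descent on the Kullback–Leibler divergence. Its usual schedule takes a number of steps proportional to the Fisher–Rao length of the tempering path, typically $\sqrt d$ in dimension $d$. We ask whether a sampler of any kind can do better. We consider smooth paths that start at the standard Gaussian, have Fisher information at most $L^2$, and satisfy at every temperature a functional inequality of order $\theta$ with condition number $\kappa$. Order $0$ is the Poincaré inequality and order $1$ corresponds to the log-Sobolev inequality. Fix $\theta<1$, and let $d\ge L^2$ and $\kappa,L$ be at least polylogarithmic. We prove that the minimax number of rounds of polynomially many value and gradient queries is then $\kappa L^{\min(1,\,2-2\theta)}$, up to logarithmic factors. The lower bound holds for all randomized algorithms. Tempering attains it for $\theta\le1/2$, and untempered Langevin dynamics attains it for $\theta\ge1/2$. Below this threshold Langevin dynamics is polynomially slower in the worst case. For instance, on a path with bounded smoothness and Poincaré constants it needs time of order $d/\log d$, while tempering needs $O(\sqrt d\log d)$.

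## 1 Introduction

To sample from a density $\pi$ known up to a constant, one may start from a simple distribution $\mu_0$ and decrease the Kullback–Leibler (KL) divergence to $\pi$. The choice of geometry determines the algorithm. The Wasserstein geometry gives Langevin dynamics. Chopin, Crucinio and Korba (2024) showed that the Fisher–Rao geometry, through entropic mirror descent, gives the tempering sequence used by sequential Monte Carlo (SMC) samplers.

They also studied the schedule that keeps the divergence between consecutive iterates constant. It follows the tempering path at constant Fisher–Rao speed, so its number of steps is proportional to the length of the path. For product targets this is $\sqrt d$, in contrast with the $d$ steps of Beskos et al. (2014). They left the optimal scaling in $d$ as an open question.

A count of tempering steps does not tell us whether those steps are needed, and there is reason to doubt it. The standard examples of the $\sqrt d$ law are Gaussian. Yet well-conditioned targets that satisfy a log-Sobolev inequality can be sampled in polylogarithmically many parallel rounds (Anari et al., 2024), and even with $d^{o(1)}$ queries in total (OpenAI, 2026; W. Guo et al., 2026). The Fisher–Rao length might therefore be a cost of the method and not of the problem. In optimization, such questions are settled by oracle lower bounds (Nemirovski and Yudin, 1983).

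In this paper we prove such bounds for tempering. We work with smooth paths from the standard Gaussian along which an isoperimetric inequality holds at every temperature. This is the counterpart of the spectral gap assumption in the analysis of SMC. The inequality has an order $\theta$, ranging from Poincaré ($\theta=0$) to log-Sobolev ($\theta=1$). We assume that the Fisher information is at most $L^2\le d$, and that $L$ and the condition number $\kappa$ are at least polylogarithmic.

The answer changes at $\theta=1/2$. For $\theta\le1/2$, every algorithm needs about $\kappa L$ sequential rounds in the worst case, even with polynomially many queries per round. Tempering is then minimax optimal up to logarithms, jointly in the length and the condition number. For $\theta<1/2$ we also show that untempered Langevin dynamics can be polynomially slower. For $1/2<\theta<1$ the complexity drops to $\kappa L^{2-2\theta}$, and Langevin dynamics attains it.

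Section 2 defines the class of paths and the oracle model. Section 3 states the lower bounds and Section 4 gives the matching algorithms. Section 5 discusses earlier work. All proofs are in the appendices.

## 2 Tempering paths and their complexity

**Notations.** We write $\mu(f)=\int f\,d\mu$ and
$$\mathcal E_\mu(f)=\mu(|\nabla f|^2),\qquad \mathrm{Ent}_\mu(f^2)=\mu\big(f^2\log(f^2/\mu(f^2))\big).$$
Test functions are bounded and Lipschitz. The letters $C,c$ denote positive constants, depending at most on $\theta$, that may change from line to line.

### 2.1 Background on tempering

Let $\mu_0=\mathcal N(0,\mathrm{Id})$ on $\mathbb R^d$ and $\pi\propto\mu_0e^{s}$, with $s\in C^2$. The tempering path and its Fisher information are
$$\mu_\lambda\propto\mu_0^{1-\lambda}\pi^\lambda\propto e^{-V_\lambda},\qquad V_\lambda=\tfrac12|\cdot|^2-\lambda s,\qquad \mathrm I(\lambda)=\mathrm{Var}_{\mu_\lambda}(s).$$
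Entropic mirror descent with step sizes $\gamma_k$ visits the points $\lambda_n=1-\prod_{k\le n}(1-\gamma_k)$ of this path. The schedule of Chopin et al. (2024) solves $\dot\lambda=c\,\mathrm I(\lambda)^{-1/2}$. Its duration is proportional to the Fisher–Rao length $\int_0^1\mathrm I(\lambda)^{1/2}d\lambda$.

### 2.2 Isoperimetry along the path

**Definition 1.** Let $\theta\in[0,1]$. A probability measure $\mu$ satisfies $(\mathrm P_\theta)$ with constant $\tau$ if, for all $f$ and all sets $A$ of positive measure,
$$\Big(\log\frac e{\mu(A)}\Big)^{\theta}\int_A(f-\mu(f))^2\,d\mu\le\tau\,\mathcal E_\mu(f).$$

The case $\theta=0$ is the Poincaré inequality, and the condition strengthens as $\theta$ grows. Up to constants, it is the inequality of Latała and Oleszkiewicz (2000) with exponent $2/(2-\theta)$; see the capacity criteria of Barthe et al. (2006). Thus $\theta=1/2$ corresponds to the exponent $4/3$, and $\theta=1$ to the log-Sobolev inequality. Our proofs use only Definition 1.

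**Definition 2.** The class $\mathcal T_\theta(d,\kappa,L)$ consists of the triples $(s,\beta,\tau)$ with $\beta\tau\le\kappa$ such that, for every $\lambda\in[0,1]$,
$$\|\nabla^2V_\lambda\|\le\beta,\qquad \mu_\lambda\text{ satisfies }(\mathrm P_\theta)\text{ with constant }\tau,\qquad \mathrm I(\lambda)\le L^2.$$

We always take $\kappa,L\ge2$. Paths in this class have length at most $L$. Products of $d$ identical factors have $L\asymp\sqrt d$, and this is the regime to keep in mind.

### 2.3 The oracle model

An algorithm knows $\theta,d,L,\beta,\tau$. In each *round* it chooses at most $Q$ points anywhere in $\mathbb R^d$ and receives $s$ and $\nabla s$ at these points. It may use randomness and unlimited computation. One mutation step of an SMC sampler with $Q$ particles and a Langevin or random-walk kernel takes one round. Parallel tempering, particle mirror descent and samplers with learned proposals also fit this model.

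Let $\mathcal R_\theta(d,\kappa,L;Q)$ be the smallest number of rounds after which some algorithm outputs, for every member of the class, a point whose law is within total variation $1/4$ of $\pi$.

## 3 A speed limit for sampling

Our main result applies to every algorithm in this model.

**Theorem 1.** *Fix $\theta\in[0,1)$. There is a constant $C$ with the following property. Put $\mathcal L=(C\log(Q\kappa L))^C$, and suppose that $\kappa,L\ge\mathcal L$ and $d\ge L^2$. Then*
$$\mathcal R_\theta(d,\kappa,L;Q)\ \ge\ \frac{\kappa\,L^{\min(1,\,2-2\theta)}}{\mathcal L}.$$
*The bound holds already on a family of paths with $L^2/C\le\mathrm I(\lambda)\le L^2$ for all $\lambda$.*

The proof is in Appendix B. On this family the Fisher–Rao length is of order $L$, and equally spaced temperatures have constant speed up to a constant factor. The difficulty therefore does not lie in finding the schedule.

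### 3.1 Outline of the construction

The hard targets combine three devices.

* **A maze.** A random graph is embedded in a space of logarithmic dimension. Its relaxation time is about $\kappa$. Forward and backward edges look alike, so finding its exit takes about $\kappa$ rounds, even in parallel.
* **A clock.** We chain $K$ mazes so that each is invisible until the previous exit is found. One extra coordinate has mean close to $a\lambda$ under $\mu_\lambda$, with $a\asymp L$. It switches the mazes on in turn, so that the structure is present only at temperatures where it creates no barrier.
* **Replication.** A plain chain gives only a Poincaré inequality. We therefore give a maze of age $t$ about $t^p$ copies, where $p=\theta/(1-\theta)$, and let their majority open the next maze. A configuration stuck at that maze disables at most $t^{p+1}$ copies and has about $t^p=(t^{p+1})^\theta$ ways to recover. This is the balance that $(\mathrm P_\theta)$ requires.

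The copies are switched on slowly and in parallel, at a squared Fisher–Rao speed of about $\sum_{t\le K}t^{p-2}$. For $p=1$, which is $\theta=1/2$, this sum is only logarithmic, and a path of length $L$ holds about $L$ mazes. For $p>1$ it holds about $L^{2-2\theta}$.

### 3.2 Tempering against Langevin dynamics

Theorem 1 does not exclude that the Langevin diffusion
$$dX_t=-\nabla V_1(X_t)\,dt+\sqrt2\,dB_t,\qquad X_0\sim\mu_0,\tag{1}$$
benefits from isoperimetry along the path as much as tempering does. The next result, proved in Appendix C, excludes it.

**Theorem 2.** *There are absolute constants $C,c$ with the following property. For $\theta\in[0,1)$, $L$ large enough and $d\ge L^2$, there is a member of $\mathcal T_\theta(d,C,L)$, with $\beta,\tau\le C$, for which (1) satisfies*
$$\mathrm{TV}(\mathrm{Law}(X_t),\pi)\ge\tfrac12\qquad\text{for all }\ t\le\frac{c\,L^2}{L^{2\theta}+\log L}.$$

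In this example, tempering carries many coordinates to their final positions together. Without tempering they are left behind, and they can only catch up one at a time.

## 4 Algorithmic approximations

Standard tools give matching upper bounds. Define *tempered Langevin with $T$ steps* as follows. Start from $\mu_0$. For $k=1,\dots,T$, run the Langevin diffusion of $\mu_{k/T}$ for a fixed time. The choice $T=1$ is (1). The choice $T=\lceil L\rceil$ is the constant-speed schedule for the bound $\mathrm I\le L^2$.

**Proposition 3.** *Let $\theta\in[0,1]$ and $1\le T\le\lceil L\rceil$. On $\mathcal T_\theta(d,\kappa,L)$, tempered Langevin with $T$ steps reaches total variation $1/10$ in total diffusion time*
$$C\,\tau\,T^{2\theta-1}L^{2-2\theta}\log(2L).$$
*An implementation with total variation error at most $1/4$ uses $C\kappa\,T^{2\theta-1}L^{2-2\theta}\log^2(d\kappa L)$ rounds of $(d\kappa L)^C$ queries.*

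The proof is in Appendix D. Take $T=\lceil L\rceil$ when $\theta\le1/2$ and $T=1$ otherwise. Together with Theorem 1, this determines the complexity of the class.

**Corollary 4.** *Fix $\theta\in[0,1)$. There is a constant $C$ such that, if $d\ge L^2$, $Q\ge(d\kappa L)^C$ and $\kappa,L\ge(\log Q)^C$, then*
$$(\log Q)^{-C}\le\frac{\mathcal R_\theta(d,\kappa,L;Q)}{\kappa\,L^{\min(1,\,2-2\theta)}}\le(\log Q)^C .$$

The table summarizes the case $L=\sqrt d$, up to logarithms. Diffusion times are for bounded $\beta$ and $\tau$. The last column is under the conditions of Corollary 4.

| Order | Tempering: sufficient time | Langevin (1): worst-case time | Minimax rounds |
|---|---|---|---|
| $\theta=0$ | $\sqrt d$ | $d$ | $\kappa\sqrt d$ |
| $0<\theta<1/2$ | $\sqrt d$ | $d^{1-\theta}$ | $\kappa\sqrt d$ |
| $1/2\le\theta<1$ | $\sqrt d$ | $d^{1-\theta}$ | $\kappa\,d^{1-\theta}$ |

## 5 Related work

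**Length of tempering schedules.** Square-root schedules appear in volume computation (Lovász and Vempala, 2006) and in approximate counting (Štefankovič et al., 2009). Le Fay et al. (2026) give finite-sample upper bounds for SMC samplers. Štefankovič et al. (2009) and H. Guo et al. (2026) also prove lower bounds. These concern cooling schedules, or the estimation of normalizing constants from exact tempered samples. Theorem 1 concerns sampling, and it does not require the algorithm to temper.

**Oracle lower bounds for sampling.** For well-conditioned log-concave targets, the dependence on $d$ is subpolynomial (OpenAI, 2026). Lower bounds in that setting are given by Chewi et al. (2023) and Zhou and Suzuki (2026) for queries, and by Dogariu (2026) for rounds.

The closest result to ours is the $\Omega(\kappa)$ query bound of Zhou and Suzuki (2026) under a log-Sobolev inequality. It hides mass in a small cap, which enough parallel queries would find at once. Our bound counts rounds, carries a polynomial factor in $L$, and imposes isoperimetry on the whole path. W. Guo et al. (2026) show that a Poincaré inequality gives no uniform query bound when the mass may lie arbitrarily far from the starting point. Our bound on $\mathrm I$ excludes that situation.

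**Tempering and Langevin dynamics.** Tempering can be exponentially faster than Langevin dynamics on mixtures, whose Poincaré constants are very large (Ge et al., 2018). Chehab et al. (2024) and Crucinio and Pathiraja (2026) study the limitations of geometric tempering. Theorem 2 gives a separation with bounded constants along the entire path.

**Techniques.** Gated chains come from lower bounds in optimization (Nemirovski, 1994; Carmon et al., 2020), and Zhou and Suzuki (2026) use gates for sampling. The analysis of the maze follows the collision argument for random graphs of Childs et al. (2003). We also use mixture decompositions as in Ge et al. (2018), and a two-scale argument in the spirit of Grunewald et al. (2009).

Proposition 3 combines warm-start annealing, the decay rates of Chewi et al. (2022), and the parallel Picard iteration of Shen and Lee (2019) and Anari et al. (2024). We claim no novelty for these ingredients.

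## 6 Conclusions

On the classes studied here, with $\theta\le1/2$, the Fisher–Rao length of the tempering path is a worst-case cost of sampling itself. No polynomial number of particles and no choice of kernel or path improves the $\sqrt d$ scaling by more than logarithms. For $\theta>1/2$ the Wasserstein flow is faster, and for $1/2\le\theta<1$ it is optimal.

These are minimax statements. The hard instances are artificial and not log-concave, and we have not optimized the logarithms. We also do not treat multimodal targets whose Markov kernels mix only within each mode.

## A Preliminary results

We use the following standard facts (Bakry et al., 2014).

* An $\alpha$-strongly log-concave measure, possibly restricted to a convex set, satisfies $\mathrm{Var}(f)\le\mathcal E(f)/\alpha$ and $\mathrm{Ent}(f^2)\le2\mathcal E(f)/\alpha$.
* The Poincaré constant of a product is the largest constant of its factors. Multiplying a density by a function with values in $[1/C,C]$ changes the constant by a factor of at most $C^2$.
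* (Rothaus) $\mathrm{Ent}_\mu(f^2)\le\mathrm{Ent}_\mu((f-\mu(f))^2)+2\mathrm{Var}_\mu(f)$.
* (Tensorization) For a product $\rho=\otimes_i\rho_i$, one has $\mathrm{KL}(\nu|\rho)\le\sum_i\nu(\mathrm{KL}(\nu_i|\rho_i))$. Here $\nu_i$ is the conditional law of coordinate $i$ given the others.

Write $r_A=\log(e/\mu(A))$.

**Lemma A.1.** *Let $\mu$ be a probability measure.*

(a) $r_A\,\mu(f^21_A)\le\mathrm{Ent}_\mu(f^2)+2\mu(f^2)$.

(b) $\mathrm{Ent}_\mu(f^21_A)\le\mathrm{Ent}_\mu(f^2)+\mu(f^21_A)\log\frac1{\mu(A)}\le2\,\mathrm{Ent}_\mu(f^2)+2\mu(f^2)$.

(c) *If $\mu=e^\Psi\rho$ and $\rho$ is a $\frac12$-strongly log-concave probability measure, then*
$$\mathrm{Ent}_\mu(f^2)\le8\mathcal E_\mu(f)+\mu\big(f^2(2|\nabla\Psi|^2-\Psi)\big).$$

(d) *Suppose $\mu$ has Poincaré constant $\tau_0$ and $r_A^\theta\,\mu(f^21_A)\le\tau_1\mathcal E_\mu(f)+C_1\mu(f^2)$ for all $f,A$. Then $(\mathrm P_\theta)$ holds with constant $\tau_1+C_1\tau_0$.*

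(e) *Suppose $\mu(\cdot|B)$ has Poincaré constant $\tau_0$ and $\mu(f^21_{B^c})\le\tau_1\mathcal E_\mu(f)+\frac12\mu(f^2)$ for all $f$. Then $\mu$ has Poincaré constant at most $2(\tau_0+\tau_1)$.*

*Proof.* For (a), use $\mu(f^2\varphi)\le\mathrm{Ent}_\mu(f^2)+\mu(f^2)\log\mu(e^\varphi)$ with $\varphi=1_A\log(1/\mu(A))$.

For (b), note that
$$\mathrm{Ent}_\mu(f^21_A)=\mu(A)\mathrm{Ent}_{\mu(\cdot|A)}(f^2)+\mu(f^21_A)\log(1/\mu(A)).$$
The first term is at most $\mathrm{Ent}_\mu(f^2)$ by the chain rule. Then apply (a).

For (c), apply the log-Sobolev inequality of $\rho$ to $fe^{\Psi/2}$. For (d) and (e), apply the hypothesis to $f-\mu(f)$ and to $f-\mu(f|B)$ respectively. ∎

**Lemma A.2.** *Let $q$ be a positive $C^1$ density on $\mathbb R$ with $(\log q)'\ge b\ge2$ on $(-\infty,z+b]$. Then*
$$\int_{-\infty}^zf^2q\le\frac{32}{b^2}\int f'^2q+4e^{-b^2/2}\int f^2q .$$

*Proof.* Let $\varepsilon=e^{-b^2/2}$ and $\varphi(y)=(\min(1,e^{-b(y-z)/2})-\varepsilon)_+$. Since $\int(f^2\varphi q)'=0$,
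$$\int f^2(\varphi'+b\varphi)q\le2\int|ff'|\varphi q\le\frac b4\int f^2\varphi q+\frac4b\int f'^2q.$$
Now use $\varphi'\ge-\frac b2(\varphi+\varepsilon)$, and $\varphi\ge\frac12$ on $(-\infty,z]$. ∎

Throughout, $\chi$ is a fixed smooth nondecreasing function, equal to $0$ on $(-\infty,0]$, positive on $(0,\infty)$, and equal to $1$ on $[1,\infty)$.

## B Proof of Theorem 1

Since $(\mathrm P_{1/2})$ implies $(\mathrm P_\theta)$ for $\theta\le1/2$, we may assume $\theta\in[1/2,1)$.

Let $m=\lceil C_0\log(Q\kappa L)\rceil$. We take $C_0$ so large that $m$ exceeds any constant needed below, and that each fixed power of $mQ\kappa L$ occurring below is at most $e^{m/100}$. **In this appendix, $X\lesssim Y$ means $X\le m^CY$**, with $C$ depending only on $\theta$. Put
$$R=2\sqrt m,\qquad M=\lceil e^{m/10}\rceil,\qquad\eta=e^{-m/3}.$$
An integer $\ell\le\kappa$ and a number $D\le L^2$ will be chosen later.

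### B.1 The maze

Take layers $\mathcal V_1,\dots,\mathcal V_{2\ell+1}$ of $M$ vertices each. Join consecutive layers by two independent uniform perfect matchings, whose edges have weight $1/(2M)$. Join a root to every vertex of $\mathcal V_1$, and an exit to every vertex of $\mathcal V_{2\ell+1}$, by edges of weight $1/M$.

A *random route* goes from the root to a uniform vertex of $\mathcal V_1$. It then crosses each layer by one of the two matchings, chosen uniformly, and ends at the exit. It uses each edge with probability equal to the weight of that edge.

Place the root at $0\in\mathbb R^m$. Give every other vertex an independent uniform position in the ball $B(0,40R)$, and let $o$ be the position of the exit. Give every edge an independent uniform *bend point* in the same ball, and draw the edge as two segments through that point.

Divide each segment into $\lceil80R\rceil$ equal parts. The division points, including the endpoints, are the *sites* of the edge. Each site $z$ carries the weight $w_z$ of its edge, and sites of different edges are counted separately. Add one *special site* at $o$, of weight $1$. A route visits $P\lesssim\ell$ sites, with consecutive distances at most $1$. There are at most $e^{m/5}$ sites in all.

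Consider the following game. Initially the edges at the root are revealed and the vertices of $\mathcal V_1$ are *discovered*. In each round a player submits at most $QD$ points of $\mathbb R^m$. For each point, the nearest non-root vertex discovered before the round is *expanded*. This reveals the weights, bend points and endpoint positions of its edges, and these endpoints become discovered. The player identifies vertices only by their positions.

**Lemma B.1.** *Let $k_0=\lfloor\ell^2/(32m)\rfloor\ge1$. With probability at least $1-e^{-m/20}$, no point submitted in the first $k_0$ rounds is within $2R$ of $o$, or within $2R$ of a site of an edge still unrevealed at the end of its round.*

*Proof. Step 1: the last layer is not reached.* Draw each matching edge only when it is revealed. To do so, choose its other endpoint uniformly in the appropriate layer, and redraw if that vertex is already used by this matching.

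Call a vertex *met* if it has been expanded or is an endpoint of a revealed matching edge. A *collision* occurs when a first draw returns a vertex already met. At most $N_0=5QDk_0$ vertices are met, so a collision has probability at most $N_0^2/M$.

Until a collision, the revealed matching edges form a forest rooted in $\mathcal V_1$. An expanded vertex outside the two extreme layers has three children. Exactly one of them, the *backward* child, lies in the layer of its parent. Call a vertex *blind* if it or one of its ancestors lies in the middle layer $\mathcal V_{\ell+1}$.

Consider a modified game in which every expanded blind vertex receives three children with fresh positions and bend points. Its backward child is chosen uniformly and independently after the game ends. The modified game stops if a collision occurs among non-blind vertices. Since positions are i.i.d., the two games can be coupled to agree until a collision occurs or a blind vertex falls in an extreme layer.

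In the modified game, the forest is independent of the choices of backward children of blind vertices. Along a given blind branch, the layer increments $\epsilon_i=\pm1$ therefore form a Markov chain with $\mathbb E[\epsilon_{i+1}|\epsilon_i]=\epsilon_i/3$. Hence $\sum_{i\le k}\epsilon_i+\epsilon_k/2$ is a martingale with increments at most $2$.

A blind branch has length at most $k_0$. By Azuma's inequality, a given blind vertex is $\ell$ layers from the middle with probability at most
$$2e^{-(\ell-1)^2/(8k_0)}\le2e^{-m}.$$
So, outside an event of probability $N_0^2/M+2N_0e^{-m}$, neither the last layer nor the exit is discovered.

*Step 2: nothing is found by guessing.* Two given non-root vertices are within $20R$ of each other with probability at most $2^{-m}$. So all such vertices are more than $20R$ apart, except with probability $e^{-m/4}$.

Condition on the graph and on everything revealed before a round. The undiscovered positions and the unrevealed bend points are still independent and uniform. A site of an unrevealed edge has the form $(1-\sigma)v+\sigma\zeta$, where $v$ is a non-root endpoint and $\zeta$ is the bend point.

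If $\sigma\ge1/10$, the site lies within $2R$ of a given submitted point with probability at most $(2R/(40R\sigma))^m\le2^{-m}$.

If $\sigma<1/10$, a point within $2R$ of the site is within $10R$ of $v$. If $v$ is already discovered, separation makes it the nearest discovered vertex, and the edge is revealed in this round. If $v$ is undiscovered, it is within $10R$ of the point with probability at most $4^{-m}$. The last bound also applies to $o$ while the exit is undiscovered.

A union bound over rounds, points and sites finishes the proof. ∎

### B.2 The potential of one maze

Let $\Delta=900R^2$, and define
$$g(y)=e^{-|y|^2/2},\qquad h_z(y)=\exp\Big(-\tfrac12|y-z|^2-(|y-z|^2-R^2)_+^3\Big).$$
For $u\in\mathbb R$ and $y\in\mathbb R^m$, put
$$a_z=\log\frac{w_zh_z(y)}{g(y)}+\Delta(\chi(u)-1)+\Delta\,\chi(u-1)1_{\{z\text{ special}\}},\qquad F(u,y)=\log\Big(1+\sum_ze^{a_z}\chi(a_z+m)\Big).$$
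As $u$ goes from $0$ to $1$, the maze appears. As $u$ goes from $1$ to $2$, the exit takes almost all the mass. Finally let
$$S=\{|y-o|^2\le3m\},\qquad G(y)=\chi(4-|y-o|^2/m).$$
Then $G=1$ on $S$ and $G=0$ outside $B(o,R)$.

**Lemma B.2.** *The following hold for every maze and every $\lambda\in[1-3/m,1]$.*

(i) *$F$ is $C^2$ and nondecreasing in $u$, with $F(0,\cdot)=0$ and $0\le F\le Cm$. Its first and second derivatives are $\lesssim1$. The term of a site $z$ vanishes when $|y-z|\ge2R$.*

(ii) *For every $u$, the probability measure proportional to $ge^{\lambda F(u,\cdot)}$ has Poincaré constant $\lesssim\ell^2$.*

(iii) *Let $\Gamma$ be any nondecreasing $C^1$ function and let $\nu\propto ge^{\lambda F(2,\cdot)+\Gamma(G)}$. Then $\nu$ and $\nu(\cdot|S)$ have Poincaré constants $\lesssim\ell^2$, and $\nu(S^c)\le\eta$.*

*Proof.* (i) With $r=|y-z|$ we have
$$\log(h_z/g)\le800R^2+40Rr-(r^2-R^2)_+^3.$$
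The right side is at most $880R^2$ for $r\le2R$, and less than $-\Delta-m$ for $r\ge2R$. This gives the support property, $F(0,\cdot)=0$ and $F\le Cm$. Monotonicity holds because each $a_z$ is nondecreasing in $u$.

The cutoff affects only terms with $e^{a_z}\le e^{1-m}$, and these sum to at most $1$. Hence
$$\tfrac12\Big(1+\sum_ze^{a_z}\Big)\le e^F\le1+\sum_ze^{a_z}.\tag{2}$$
For $r\le2R$, the first two derivatives of $a_z$ are $\lesssim1$. Those of $e^{a_z}\chi(a_z+m)$ are therefore $\lesssim e^{a_z}$, and (2) bounds the derivatives of $F$.

(ii) Since $(1-\lambda)F\le C$, we may take $\lambda=1$ in (ii) and (iii), at the cost of a bounded factor in the density. Let $\nu_1=g+\sum_zw_zh_z$. We first show that
$$\int(f-c_f)^2\,\nu_1\lesssim\ell^2\int|\nabla f|^2\,\nu_1\tag{3}$$
whenever $c_f$ is the mean of $f$ under $g$, $h_o$ or $h_o1_S$, after normalization.

For a route with sites $z_1,\dots,z_P$, consider the list $g,h_{z_1},\dots,h_{z_P},h_o,h_o1_S$. All masses in this list lie between $\frac12\int g$ and $\int g$. The normalized measures $\rho_i$ are $1$-strongly log-concave, and neighbours are within total variation $1/2$. Integrating against $\rho_i\wedge\rho_{i+1}$ gives
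$$(\rho_i(f)-\rho_{i+1}(f))^2\le4\mathcal E_{\rho_i}(f)+4\mathcal E_{\rho_{i+1}}(f).$$
By Cauchy–Schwarz, $\sum_i\rho_i((f-c_f)^2)\le CP^2\sum_i\mathcal E_{\rho_i}(f)$. Averaging over the random route gives (3).

By (2), $ge^F$ is within a factor $2$ of
$$(1-\sigma)g+\sigma\nu_1+(W-1)h_o,\qquad\sigma=e^{\Delta(\chi(u)-1)},\quad W=e^{\Delta\chi(u-1)}.$$
Either $W=1$ or $\sigma=1$. In the first case, add (3) to the Poincaré inequality of $g$. In the second, add it to that of $h_o$.

(iii) We may assume $\Gamma(0)=0$. On $B(o,R)$ we have $\nu_1\le P+2\le(e^\Delta-1)h_o$. So, up to normalization and a bounded factor, the density of $\nu$ is $\nu_1+\nu_2$, where
$$\nu_2=(e^\Delta-1)h_oe^{\Gamma(G)}.$$
On $S$ it is within a bounded factor of $\nu_2$, which is Gaussian there. This proves the claim for $\nu(\cdot|S)$.

The tilt $\Gamma(G)$ is maximal on $S$, and a chi-squared variable with $m$ degrees of freedom exceeds $3m$ with probability at most $e^{-0.45m}$. Hence
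$$\nu(S^c)\le C(e^{-0.45m}+Pe^{-\Delta})\le\eta.$$

Put $v=y-o$, so that $-v\cdot\nabla\log\nu_2\ge|v|^2$. Integration by parts gives $\int f^2(|v|^2-m)\nu_2\le2\int|f||\nabla f||v|\nu_2$, and therefore
$$\int f^2\big(\tfrac12|v|^2-m\big)\nu_2\le2\int|\nabla f|^2\nu_2.$$
It follows that
$$\frac m2\int_{S^c}f^2\nu_2\le2\int|\nabla f|^2\nu_2+m\int_Sf^2\nu_2.$$
Apply this to $f-c_f$, with $c_f$ the mean under $h_o1_S$, and use the Poincaré inequality on $S$. We get $\int(f-c_f)^2\nu_2\le C\int|\nabla f|^2\nu_2$. Adding (3) completes the proof. ∎

### B.3 The target

Let $p=\theta/(1-\theta)\ge1$. For large constants $C_1,C_2$, put
$$a=L/C_1,\qquad b=\frac a{2m},\qquad K=\big\lfloor(b/m^{C_2})^{2-2\theta}\big\rfloor,\qquad D=K^{p+1}\le b^2/m^{2C_2}.$$
The exponents hidden in $\lesssim$ do not depend on $C_2$ before Section B.6.

Take $K$ independent mazes, with associated objects $F_j,G_j,S_j,o_j$. The variables are a clock $x\in\mathbb R$ and *registers* $y_{jc}\in\mathbb R^m$, for $1\le j\le K$ and $1\le c\le K^p$. The registers with first index $j$ form *stage* $j$. These variables use at most $1+mD\le d$ coordinates. The remaining coordinates do not enter $s$, and we treat them as one more register that is never active.

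Define
$$t=\frac{6K}b(x-a+2b),\qquad t_j=t-3j,\qquad u_{jc}=2\chi\Big(\frac{t_j}{c^{1/p}}-1\Big),\qquad\omega_{jc}=\chi\Big(\frac{t_j}{c^{1/p}}-2\Big).$$
The gates are $H_0=1$ and
$$H_j=\chi\Big(\frac{2\sum_c\omega_{jc}G_j(y_{jc})}{\sum_c\omega_{jc}}\Big).$$
The target is given by
$$s=ax+U,\qquad U=\sum_{j,c}F_j(u_{jc}H_{j-1},\,y_{jc}).$$
The gate $H_j$ is needed only when some $u_{j+1,c}>0$. In that case $t_j>4$, and the denominator is at least $1$. Let $U^*\ge U$ be the same sum with every gate replaced by $1$.

Call a register *active* if $u_{jc}>0$, and *full* if $u_{jc}=2$. A stage is active if it contains an active register. Only full registers enter the gates. No register is active when $x\le a-2b$, and every $y_{jc}$ is full when $x\ge a-b$.

Let $n_j=\min((t_j)_+,K)^p$, which is nonincreasing in $j$. Stage $j$ has at most $n_j$ active registers. If stage $j+1$ is active, then
$$\sum_c\omega_{jc}\ge n_j/C,\qquad\#\{\text{active registers in stages}>j\}\le n_j^{1+1/p}=n_j^{1/\theta}.\tag{4}$$

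*Derivatives in $y$.* By (4), the gradient of $H_j$ in one register, and its oscillation in one register, are $\lesssim1/n_j$. Moreover $|\nabla_yH_j|^2\lesssim1/n_j$ and $\|\nabla_y^2H_j\|\lesssim1/n_j$. The gate $H_j$ acts on at most $n_j$ terms. So the gradient and the oscillation of $U$ in any one register are $\lesssim1$, and the terms of one stage together have Hessian $\lesssim1$. Each stage interacts only with its two neighbours, so $\|\nabla^2_yU\|\lesssim1$.

*Derivatives in $x$.* For $k=1,2$, the $k$-th derivatives in $t$ of $u_{jc}$, $\omega_{jc}$ and $H_j$ are at most $Ct_j^{-k}$. So for each active register $i=(j,c)$ there is a number $e_i(x)\lesssim K/(bt_j)$ that bounds the following, uniformly in $y$:

* the $x$-derivative of its term in $U$ and in $U^*$;
* the square root of the modulus of the second $x$-derivative of that term;
* $|\partial_x\nabla_{y_i}U|$.

Since $n_j\le K^{p-1}t_j$,
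$$\sum_ie_i^2\lesssim\frac{K^2}{b^2}\sum_{j:\,t_j\ge1}\frac{K^{p-1}}{t_j}\lesssim\frac D{b^2}.$$
Taking $C_2$ large, we obtain
$$\|\nabla^2U\|\lesssim1,\quad0\le U\le b^2,\quad|\nabla U|\le b/2,\quad|\partial_x^2U|\le10^{-2},\quad\sum_ie_i^2\le10^{-4}.\tag{5}$$
In particular $\beta\lesssim1$.

### B.4 Isoperimetry at a fixed value of the clock

Fix $\lambda\ge1-3/m$ and $x$. Let $\mu^x$ be the conditional law of $y$ under $\mu_\lambda$. Put
$$Y_x=\ell^2\mu^x(|\nabla_yf|^2)+\mu^x(f^2),\qquad Z=\lambda\partial_xU-\mu^x(\lambda\partial_xU).$$

**Lemma B.3.** *The measure $\mu^x$ has Poincaré constant $\lesssim\ell^2$. For all $f$ and $A$,*
$$r_A^\theta\,\mu^x(f^21_A)\lesssim Y_x.\tag{6}$$
*Moreover $\mu^x(Z^2)\le10^{-2}$, $\ \mu^x(f^2|Z|^{2\theta})\lesssim Y_x$, and $\mathrm{Var}_{\mu^x}(U)\lesssim D$.*

*Proof.* Write $\mu=\mu^x$. Let $\mu^*=\otimes_i\mu_i^*$ be the product measure obtained by replacing $U$ with $U^*$.

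Stage $j$ is *enabled* if $H_{j-1}=1$. A register of stage $j$ is *solved* if it lies in $S_j$. A register is *irregular* if it is active and its stage is not enabled, and *regular* otherwise. Whether a register is regular does not depend on its own value.

*Step 1: one register.* Let $\mu_i$ be the conditional law of register $i$ given the others. Its log-density with respect to the Gaussian is $\lesssim1$ in absolute value, and so is the gradient of this log-density. The same holds for $\mu_i^*$. By Lemma A.1(c),
$$\mathrm{Ent}_{\mu_i}(f^2)\lesssim\mathcal E_{\mu_i}(f)+\mu_i(f^2),\qquad\log(d\mu_i/d\mu_i^*)\lesssim1.\tag{7}$$

Suppose $i$ is regular. If it is not full, then $\mu_i=\mu_i^*$. If it is full, then $\mu_i$ is $\mu_i^*$ tilted by a nondecreasing function of $G_j$, because $F_{j+1}$ is nondecreasing in $u$. In that case Lemma B.2(iii) shows that both $\mu_i$ and $\mu_i^*$ give $S_j$ mass at least $1-\eta$, and the tilt is maximal on $S_j$.

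In both cases the Poincaré constant of $\mu_i$ is $\lesssim\ell^2$. By (7) and Rothaus' inequality, a regular register satisfies
$$\mathrm{Ent}_{\mu_i}(f^2)\lesssim\ell^2\mathcal E_{\mu_i}(f),\qquad\log(d\mu_i/d\mu_i^*)\le2\eta.\tag{8}$$

*Step 2: the Poincaré inequality.* Let $N(y)$ count the full, regular, unsolved registers. A full regular register satisfies
$$\mu_i(f^21_{S_j^c})\le2\mathrm{Var}_{\mu_i}(f)+2\eta\,\mu_i(f^2).$$
Summing over registers gives
$$\mu(f^2N)\le m^C\ell^2\mathcal E_\mu(f)+2\eta D\,\mu(f^2).\tag{9}$$

Let $B_0$ be the event that all full registers are solved. On $B_0$ we have $U=U^*$. So $\mu(\cdot|B_0)$ is a product measure, with Poincaré constant $\lesssim\ell^2$ by Lemma B.2. Outside $B_0$, the first stage with a full unsolved register is enabled, so $N\ge1$. Lemma A.1(e) now gives the Poincaré inequality.

Since $U\le U^*$ and $\mu^*(B_0)\ge1-\eta D$, we also have
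$$\mu\le2\mu^*,\qquad\mu(B_0^c)\le2\eta D,\qquad\log(d\mu^*/d\mu)\le U^*-U.\tag{10}$$

*Step 3: the effect of replication.* Let $\Lambda(y)$ be the maximum of $n_j^{1/\theta}$ over those $j$ for which stage $j+1$ is active and not enabled. Set $\Lambda=0$ if there is no such $j$. By (4), there are at most $\Lambda\le D$ irregular registers.

The maximum is attained at the first such $j$. That stage is enabled and has $H_j<1$. By (4), it contains at least $n_j/C$ full unsolved registers. Thus $\Lambda^\theta\le CN$, and (9) gives
$$\mu(f^2\Lambda^\theta)\lesssim Y_x.\tag{11}$$

*Step 4: proof of (6).* Let $r=r_A$ and $B=\{\Lambda\le r\}$. Let $\nu$ be the probability measure proportional to $f^21_B\,\mu$. (If this measure is zero, (12) below is trivial.) By (10) and tensorization,
$$\mathrm{KL}(\nu|\mu)\le\nu(U^*-U)+\sum_i\nu\Big(\mathrm{KL}(\nu_i|\mu_i)+\log\frac{d\mu_i}{d\mu_i^*}\Big).$$
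Multiply by $\mu(f^21_B)$, and use (7), (8) and $U^*-U\lesssim\Lambda$. This gives
$$\mathrm{Ent}_\mu(f^21_B)\lesssim\sum_i\mu\big(\mathrm{Ent}_{\mu_i}(f^21_B)\big)+\mu(f^21_B\Lambda)+\mu(f^2).\tag{12}$$

The function $\Lambda$ depends only on the values $G_j(y_{jc})$ of full registers, and it is nonincreasing in each. So a nonempty section of $B$ in register $i$ is the whole space if $i$ is not full, and contains $S_j$ if $i$ is full. For regular $i$, Lemma A.1(b) and (8) then give
$$\mathrm{Ent}_{\mu_i}(f^21_B)\lesssim\ell^2\mathcal E_{\mu_i}(f)+\eta\,\mu_i(f^2).$$

For irregular $i$, this entropy is zero if the section is empty. Otherwise it is $\lesssim\mathcal E_{\mu_i}(f)+\mu_i(f^2)$, by Lemma A.1(b) and (7). An irregular register of stage $j+1$ with a nonempty section has $n_j^{1/\theta}\le\min(r,\Lambda)$. By (4), there are at most $\min(r,\Lambda)\le r^{1-\theta}\Lambda^\theta$ such registers.

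Inserting these bounds in (12) and using (11), we find
$$\mathrm{Ent}_\mu(f^21_B)\lesssim r^{1-\theta}Y_x.$$
Lemma A.1(a) now gives $\mu(f^21_{A\cap B})\lesssim r^{-\theta}Y_x$. By (11), also $\mu(f^21_{B^c})\lesssim r^{-\theta}Y_x$. This proves (6).

*Step 5: the force on the clock.* Let $Z^*=\lambda\partial_xU^*-\mu^*(\lambda\partial_xU^*)$. Under $\mu^*$ it is a centred sum of independent terms. By (5), (10) and Hoeffding's inequality,
$$|Z^*|\le\sqrt D,\qquad\mu((Z^*)^2)\le2\cdot10^{-4},\qquad\mu(|Z^*|>v)\le e^{-v^2}\quad(v\ge1).$$
By (6), $\mu(f^21_{\{|Z^*|>v\}})\lesssim v^{-2\theta}Y_x$. Integrating over $1\le v\le\sqrt D$ gives $\mu(f^2|Z^*|^{2\theta})\lesssim Y_x$.

A gate has zero derivative wherever it equals $1$. Therefore
$$|\partial_xU-\partial_xU^*|\le2\sum_{i\text{ irregular}}e_i\le\sqrt\Lambda.$$
Since $\Lambda\le D1_{B_0^c}$, we get $\mu(Z^2)\le4\cdot10^{-4}+4\eta D^2\le10^{-2}$ and $|Z|\le|Z^*|+\sqrt\Lambda+1$. With (11), this bounds $\mu(f^2|Z|^{2\theta})$.

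Finally, $\mathrm{Var}_{\mu^*}(U^*)\lesssim D$ and $|U-U^*|\lesssim D1_{B_0^c}$. So (10) gives $\mathrm{Var}_\mu(U)\lesssim D$. ∎

### B.5 Isoperimetry along the path

**Lemma B.4.** *For every choice of mazes and every $\lambda\in[0,1]$, the measure $\mu_\lambda$ satisfies $(\mathrm P_\theta)$ with constant $\lesssim\ell^2$. Moreover $a^2/C\le\mathrm I(\lambda)\le Ca^2$.*

*Proof. Case $\lambda<1-3/m$.* Let $\xi=x-\lambda a$, and let $\gamma$ be the law under which $(\xi,y)$ is standard Gaussian. Then $\mu_\lambda\propto e^{\lambda U}\gamma$, and $U=0$ on $\{\xi\le4b\}$. By (5), $1\le\gamma(e^{\lambda U})\le2$.

On $\{\xi\ge3b\}$, the $x$-derivative of the log-density is at most $-b$. Lemma A.2, reflected and applied for each $y$, gives
$$\mu_\lambda(f^21_{\{\xi>4b\}})\le32b^{-2}\mathcal E_{\mu_\lambda}(f)+4e^{-b^2/2}\mu_\lambda(f^2).$$
By Lemma A.1(e), the Poincaré constant is bounded.

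Since $|\nabla U|\le b1_{\{\xi>4b\}}$, Lemma A.1(c) gives $\mathrm{Ent}_{\mu_\lambda}(f^2)\le C\mathcal E_{\mu_\lambda}(f)+C\mu_\lambda(f^2)$. Parts (a) and (d) then give $(\mathrm P_\theta)$. Finally $0\le U\le\xi^2/16$, so $\mathrm{Var}(x)\asymp1$ and $\mathrm{Var}(U)\le C$. Hence $\mathrm I(\lambda)\asymp a^2$.

*Case $\lambda\ge1-3/m$.* Let $e^{-\Phi}$ be the marginal density of $x$. By (5) and Lemma B.3,
$$\Phi''=1-\lambda\mu^x(\partial_x^2U)-\mu^x(Z^2)\in[\tfrac12,2].$$
Moreover
$$\frac d{dx}\mu^x(f)=\mu^x(\partial_xf)+\mu^x(fZ),\qquad\mu^x(fZ)^2\le\mathrm{Var}_{\mu^x}(f).$$
Decomposing the variance according to $x$ therefore gives
$$\mathrm{Var}_{\mu_\lambda}(f)\le5\,\mu_\lambda(\mathrm{Var}_{\mu^x}(f))+4\mu_\lambda(|\partial_xf|^2).$$
So the Poincaré constant is $\lesssim\ell^2$.

Take $f=U$ and use $|\partial_xU|\le\sqrt D$. This gives $\mathrm{Var}(U)\lesssim D$, so $\mathrm{Var}(U)\le b^2$ for $C_2$ large. As $\mathrm{Var}(x)\in[\frac12,2]$, again $\mathrm I(\lambda)\asymp a^2$.

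It remains to check the second hypothesis of Lemma A.1(d). Normalize $\mu_\lambda(f^2)=1$ and put $Y=\ell^2\mathcal E_{\mu_\lambda}(f)+1$. The probability density $q(x)=e^{-\Phi(x)}\mu^x(f^2)$ satisfies
$$q'=(\varrho-\Phi')q,\qquad\varrho=\frac{\mu^x(2f\partial_xf+f^2Z)}{\mu^x(f^2)},$$
with $\varrho=0$ where $q=0$. Since $1\le2\theta\le2$, Cauchy–Schwarz, Jensen's inequality and Lemma B.3 give $\int|\varrho|^{2\theta}q\lesssim Y$.

Let $\xi=x-\arg\min\Phi$ and $\varphi=\xi(1+\xi^2)^{\theta-1}$. Then
$$0\le\varphi'\le1,\qquad|\varphi|\le|\xi|^{2\theta-1},\qquad\Phi'\varphi\ge\tfrac12(|\xi|^{2\theta}-1).$$
Integration by parts gives $\int\Phi'\varphi q=\int(\varphi'+\varrho\varphi)q$. By Young's inequality,
$$\int|\xi|^{2\theta}q\lesssim Y,\qquad\text{and hence}\qquad\sup q\le\int|q'|\lesssim Y.\tag{13}$$

Now fix a set $A$, with sections $A_x$, and let $r=\log(e/\mu_\lambda(A))$. Put
$$\mathcal X=\{x:\mu^x(A_x)>\mu_\lambda(A)^{1/2}\}.$$
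By (6), the values $x\notin\mathcal X$ contribute $\lesssim r^{-\theta}Y$ to $\mu_\lambda(f^21_A)$.

By Markov's inequality, $\int_{\mathcal X}e^{-\Phi}\le e^{(1-r)/2}$. Since $e^{-\Phi}\ge ce^{-\xi^2}$, the set $\mathcal X\cap\{\xi^2\le r/4\}$ has length at most $Ce^{-r/4}$. So (13) gives
$$\int_{\mathcal X}q\lesssim(e^{-r/4}+r^{-\theta})Y.$$
Altogether $r^\theta\mu_\lambda(f^21_A)\lesssim Y$, as required. ∎

### B.6 Conclusion of the proof

By (5) and Lemma B.4, all our targets share constants $\beta,\tau$ with $\beta\tau\le m^{C_3}\ell^2$, for some $C_3$. Choose $\ell=\lfloor(\kappa/m^{C_3})^{1/2}\rfloor$, and choose $C_1$ so that $\mathrm I\le L^2$. The targets then belong to $\mathcal T_\theta(d,\kappa,L)$ and have $\mathrm I\ge L^2/C$. Under the hypotheses of the theorem, $K,k_0\ge1$ and
$$Kk_0\ge\kappa L^{2-2\theta}/m^C.$$

Consider an algorithm with fewer than $Kk_0$ rounds, and treat its output as a query in one more round. Divide the rounds into $K$ epochs of length $k_0$. Run the algorithm against the following simulated oracle.

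In epoch $j$, the mazes $1,\dots,j-1$ are fully revealed. The stage-$j$ registers of the queries are submitted to the game of Lemma B.1 for maze $j$. The answers are computed from $s$ after deleting all stages after $j$, the special site of maze $j$, and the sites of its unrevealed edges.

At the start of epoch $j$, the simulated run is independent of maze $j$, so Lemma B.1 applies. During this epoch, the exits $o_i$ with $i>j$ are independent of the run. Each is within $2R$ of a given point with probability at most $2^{-m}$. By a union bound, with probability at least $0.9$ the following hold in every epoch $j$:

* no register of a stage $i\ge j$ of any query is within $2R$ of $o_i$;
* no stage-$j$ register of any query is within $2R$ of a deleted site of maze $j$.

On this event, the gates $H_i$ with $i\ge j$ vanish near every query. So do all the deleted terms, by Lemma B.2(i). The simulated run is then the true run, and its output has $y_{K1}\notin S_K$. Hence, for some fixed choice of mazes, the output has $y_{K1}\in S_K$ with probability at most $0.1$.

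Under $\pi$ and given $y$, the clock is $\frac12$-strongly log-concave with mode within $b/2$ of $a$, by (5). So $x\ge a-b$ with probability at least $0.99$. For such $x$, every $y_{jc}$ is full, and (10) gives $\pi(y_{K1}\in S_K)\ge0.9$. The total variation error is therefore at least $0.8$. ∎

## C Proof of Theorem 2

The notation of this appendix is independent of Appendix B, and its constants are absolute.

### C.1 The target

Let
$$R^2=L^{2\theta}+C_1\log L,\qquad n=\lfloor c_1L^2/R^2\rfloor,\qquad D=nR^2,$$
with $C_1$ large and $c_1$ small. Note that $R^2\ge D^\theta$. The variables are $x,y_1,\dots,y_n\in\mathbb R$, and the other coordinates do not enter $s$.

Fix a smooth bounded function $h_0\ge0$ with $0\le h_0'\le1$, $h_0'=1$ on $[-1,1]$, and $|h_0''|\le1/4$. Put $h(y)=Rh_0(y/R)$. For parameters $\eta$ and $w$, set $a=w/\eta^2$ and
$$\phi(x)=R\,\chi\Big(\frac{x-(1-2\eta)a}w\Big),\qquad G_0=1,\qquad G_j=\chi\Big(\frac{4(y_j-\phi)}R+2\Big).$$
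The target is given by
$$s=ax+W,\qquad W=\phi\sum_{j=1}^nG_{j-1}h(y_j).$$
Let $W^*=\phi\sum_jh(y_j)$. Direct differentiation gives an absolute constant $C_0\ge3$ such that $0\le W\le W^*\le C_0D$ and
$$0\le\partial_{y_j}W\le C_0R,\qquad\|\nabla_y^2W\|\le C_0,$$
$$|\partial_xW|\le\frac{C_0D}w,\qquad|\partial_x^2W|\le\frac{C_0D}{w^2},\qquad|\partial_x\nabla_yW|\le\frac{C_0\sqrt D}w.$$
The same derivative bounds hold for $W^*$.

Take $\eta=1/(16C_0)$ and $w=10C_0\sqrt D$. Then $\beta\le C$ and $|\partial_xW|\le w/100$. Since also $\|\nabla^2_yW^*\|\le1/4$, the measure $\mu_\lambda^*\propto\mu_0e^{\lambda(ax+W^*)}$ is $\frac12$-strongly log-concave.

### C.2 The path belongs to the class

Fix $\lambda$, and write $\mu=\mu_\lambda$ and $\mathcal E=\mathcal E_\mu$. Let $B=\{\min_jy_j<\phi-3R/16\}$. We claim that
$$\mu(f^21_B)\le CR^{-2}\mathcal E(f)+Cne^{-R^2/512}\mu(f^2).\tag{14}$$

For $x\ge(\lambda+\eta/2)a$, the $x$-derivative of the log-density is at most $-R$. So Lemma A.2, reflected and with $b=R$, handles the region $x>(\lambda+\eta)a$.

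Suppose now $x\le(\lambda+\eta)a$. Then $\phi>0$ forces $\lambda>1-3\eta$, so in all cases $(1-\lambda)\phi\le R/16$. Split $B$ according to the first index $j$ with $y_j<\phi-3R/16$. For this index $G_{j-1}=1$. The $y_j$-derivative of the log-density is then at least $\lambda\phi h'(y_j)-y_j$, which is at least $R/16$ when $y_j\le\phi-R/8$. Apply Lemma A.2 in $y_j$ with $b=R/16$, and sum over $j$. This proves (14).

For $C_1$ large, the last coefficient in (14) is at most $R^{-2}$. Define the cutoff
$$\psi=\min_j\chi\big(16(y_j-\phi)/R+4\big).$$
It equals $1$ outside $B$, and $|\nabla\psi|\le C1_B$ almost everywhere. On $\{\psi>0\}$ we have $W=W^*$, so $\mu$ is proportional to $\mu_\lambda^*$ there.

Shift $f$ by a constant so that $\mu_\lambda^*(f\psi)=0$. Then
$$\mu(f^2)\le2\mathcal E(f\psi)+\mu(f^21_B)\le4\mathcal E(f)+C\mu(f^21_B).$$
With (14), this bounds the Poincaré constant by $C$. Hence
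$$\mathrm I(\lambda)\le C\sup|\nabla s|^2\le CD\le L^2$$
for $c_1$ small.

Now let $f$ be arbitrary and put $Y=\mathcal E(f)+\mu(f^2)$. By (14), $\mu(f^21_B)\le CY/D^\theta$. Lemma A.1(c), with $\rho=\mu_\lambda^*$, gives
$$\mathrm{Ent}_\mu(f^2)\le8\mathcal E(f)+CD\,\mu(f^21_{\{\psi=0\}}).$$
We distinguish two cases.

* If $r_A\ge D$, Lemma A.1(a) gives $r_A\,\mu(f^21_A)\le CD^{1-\theta}Y\le Cr_A^{1-\theta}Y$.
* If $r_A\le D$, apply the same two inequalities to $f\psi$. This gives $r_A\,\mu(f^2\psi^21_A)\le CY$, while $\mu(f^21_B)\le CY/r_A^\theta$.

In both cases $r_A^\theta\mu(f^21_A)\le CY$. Lemma A.1(d) gives $(\mathrm P_\theta)$ with $\tau\le C$.

### C.3 Langevin dynamics is slow

The solution of (1) can be written as
$$x(t)=a(1-e^{-t})+\xi_0(t)+\int_0^te^{u-t}\partial_xW\,du,$$
$$y_j(t)=\xi_j(t)+J_j(t),\qquad J_j(t)=\int_0^te^{u-t}\partial_{y_j}W\,du.$$
Here the $\xi_j$ are stationary standard Ornstein–Uhlenbeck processes. With probability at least $1-Cn^2e^{-cR^2}\ge0.9$, all of them satisfy $|\xi_j(t)|\le R/8$ on $[0,n]$. We work on this event and on this time interval.

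Then $|x(t)-a(1-e^{-t})|\le\eta^2a$. Put
$$t_1=-\log(2\eta+\eta^2),\qquad t_2=-\log(2\eta-2\eta^2).$$
We have $\phi=0$ before $t_1$ and $\phi=R$ after $t_2$. Since $t_2-t_1\le2\eta$, every $J_j$ is at most $2\eta C_0R=R/8$ up to time $t_2$.

Let $T_j$ be the first time at which $y_j=R/2$, and let $j\ge2$. After $t_2$, the force $\partial_{y_j}W$ vanishes as long as $y_{j-1},y_j\le R/2$. So $J_j\le R/8$ and $y_j\le R/4$ until time $T_{j-1}$.

For $y_j$ to reach $R/2$, the integral $J_j$ must reach $3R/8$, and it grows at rate at most $C_0R$. Hence $T_j\ge T_{j-1}+1/(4C_0)$. It follows that $y_n\le R/2$ up to time $(n-1)/(4C_0)$.

Under $\pi$ and given $y$, the variable $x$ is $\frac12$-strongly log-concave with mode within $w/100$ of $a$. So $\phi=R$ with probability at least $0.99$. Taking $f=1$ in (14) then gives $\pi(y_n>R/2)\ge0.9$. The total variation distance is therefore at least $0.8$ up to time $cn$. ∎

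## D Proof of Proposition 3

**Warm starts.** Let $r=1+(L/T)^2\le5(L/T)^2$. Let $\psi(\lambda)=\log\mu_0(e^{\lambda s})$, so that $\psi''=\mathrm I\le L^2$. For $1\le k<T$,
$$1+\chi^2(\mu_{k/T}|\mu_{(k+1)/T})=\exp\Big(\psi\big(\tfrac{k-1}T\big)-2\psi\big(\tfrac kT\big)+\psi\big(\tfrac{k+1}T\big)\Big)\le e^r.$$
Under $\mu_0$, the variable $\log(d\mu_0/d\mu_{1/T})$ has mean at most $r/2$ and variance at most $r$. By Chebyshev's inequality, $\mu_0$ is within total variation $1/100$ of a law whose $\chi^2$ divergence from $\mu_{1/T}$ is at most $e^{12r}$.

**One temperature.** Let $f_t$ be the density of the diffusion with respect to its invariant law $\mu$, and let $v=\mathrm{Var}_\mu(f_t)$. Then $v'=-2\mathcal E_\mu(f_t)$. The inequality $(\mathrm P_\theta)$ applies to $f_t$ by density.

Suppose $v\ge4$ and put $A=\{f_t>1+v/4\}$. Then
$$\mu(A)\le(1+v/4)^{-1}\le v^{-1/2},\qquad\int_{A^c}(f_t-1)^2d\mu\le1+v/4\le v/2.$$
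So $(\mathrm P_\theta)$ gives
$$(\log v)'\le-(\log v)^\theta/(2\tau).$$
Starting from $v\le e^{12r}$, the level $v=4$ is reached by time $C\tau r^{1-\theta}\log(2L)$. The Poincaré inequality then brings $v$ below $(100T)^{-2}$ in a further time $C\tau\log(2L)$.

Total variation errors add over the $T$ temperatures. The final error is at most $1/50$, and the total time is as stated.

**Implementation.** Fix a $\beta$-smooth potential $V$, a starting point $x$ and a horizon $h\le1/(2\beta)$. Let $[t]$ be $t$ rounded down to a multiple of $h/Q$. Define $X^0_t=x$ and
$$X^k_t=x-\int_0^t\nabla V(X^{k-1}_{[u]})\,du+\sqrt2B_t.$$
Computing $X^k_h$ takes $k$ rounds of $Q$ queries.

Put $\sigma=h|\nabla V(x)|+\sqrt{2dh}$. By contraction, uniformly in $t\le h$,
$$\|X^k_t-X_t^{k-1}\|_{L^2}\le2^{1-k}\sigma,\qquad\|X^k_t-X^k_{[t]}\|_{L^2}\le C\sigma/\sqrt Q.$$
So $X^k$ solves the Langevin equation with an additional adapted drift, whose $L^2$ norm is at most $C\beta\sigma(2^{-k}+Q^{-1/2})$. By Girsanov's theorem and Pinsker's inequality, the total variation error of this block is at most
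$$C\big(|\nabla V(x)|/\sqrt\beta+\sqrt d\big)(2^{-k}+Q^{-1/2}).\tag{15}$$

By the triangle inequality over temperatures and blocks, it suffices to average (15) along each exact diffusion, started from the previous tempered distribution. Along such a diffusion, the KL divergence from the invariant law $\mu\propto e^{-V}$ is at most $L^2$.

The function $|\nabla V|$ is $\beta$-Lipschitz, and $\mu(|\nabla V|^2)\le\beta d$. A Poincaré inequality with constant $\tau$ implies $\mu(e^{(g-\mu(g))/\sqrt\tau})\le3$ for every $1$-Lipschitz $g$ (Bakry et al., 2014, Section 4.4). The variational formula for entropy therefore bounds the mean of $|\nabla V|/\sqrt\beta$ by $\sqrt d+\sqrt\kappa(L^2+2)$.

There are at most $C\kappa T^{2\theta-1}L^{2-2\theta}\log(2L)$ blocks. Taking $k=\lceil C\log(d\kappa L)\rceil$ and $Q=\lceil(d\kappa L)^C\rceil$ makes the sum of their errors at most $1/10$. ∎
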